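\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\pAct}{\tilde{\mathbb{U}}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Sel}{\mathfrak{S}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\cA}{\mathcal{A}}
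\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\tLyap}{\widetilde{\mathcal{V}}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\mathsf{T}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The price of an observation lag]{The price of an observation lag in zero-sum stochastic differential games with risk-sensitive cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study zero-sum games for non-degenerate diffusions with ergodic risk-sensitive cost, in which the minimizer sees the state with a small lag $\delta$ and the maximizer with a lag $\tau\delta$, $0\le\tau<1$. The action sets are finite, the controls are relaxed feedback controls, and geometric stability and growth conditions are assumed. We show that the upper value exceeds the value without lag by $\bar\kappa\sqrt\delta+o(\sqrt\delta)$. If the drift is additive in the two actions, the lower value has a similar expansion with a constant $\underline\kappa\le\bar\kappa$, which the minimizer can attain by private randomization. Both constants are values of ergodic games played on the set of stationary saddle points. For additive drift, two actions per player and a unique stationary saddle point, we find a necessary and sufficient condition for $\underline\kappa<\bar\kappa$. When it holds, every sufficiently small lag destroys the value.
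\end{abstract}

\maketitle

\section{\bf Introduction}

This article is about a zero-sum game in which two players control the drift of a non-degenerate diffusion and the payoff is the long-run risk-sensitive cost. Each player chooses mixed actions as a function of the observed path of the state. Biswas and Saha \cite{BS} proved that under geometric stability this game has a value $\Lambda$. They also showed that its stationary Markov saddle points are exactly the mini-max selectors of the Hamilton--Jacobi--Isaacs (HJI) equation. Such a selector is a function of the \emph{present} state. We ask what happens if the minimizer learns the state only after a short time $\delta$, and the maximizer after a shorter time $\tau\delta$. For finite action sets, and under the growth conditions of Section~2, our answer has three parts.
\begin{itemize}
\item \emph{Upper value.} It equals $\Lambda+\bar\kappa\sqrt\delta+o(\sqrt\delta)$. The constant $\bar\kappa\ge0$ is the value of an ergodic game played on the set of saddle points, with a Gaussian optimal transport functional as running cost.
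\item \emph{Lower value.} If the drift is additive in the two actions, it equals $\Lambda+\underline\kappa\sqrt\delta+o(\sqrt\delta)$, where $\underline\kappa$ involves a further minimization over stationary processes. A minimizer who may randomize privately can guarantee this smaller amount, up to $o(\sqrt\delta)$.
\item \emph{Loss of the value.} Suppose also that each player has two actions and that the stationary saddle point is unique. Then $\underline\kappa<\bar\kappa$ if and only if the minimizer's optimal mixed action varies in the direction in which the minimizer pushes the state. It can happen that $\underline\kappa=0<\bar\kappa$.
\end{itemize}

The formulation with relaxed feedback controls is that of Borkar and Ghosh \cite{BG}. For its connection with rapid independent randomization see \cite{BLQ}, and for later work on the risk-sensitive criterion see the survey \cite{BB}. Games with an information lag go back at least to Scarf and Shapley \cite{SS}, and the need for randomization in them is classical. Levy \cite{Levy} treats stochastic games in which actions are observed late, and \cite{ZYHD} treats deterministic reach-avoid games with a lag. Games played in controls against controls may also lack a value for other reasons, as an example of Buckdahn presented in \cite{PZ} shows. For a single controller, Saporito and Zhang \cite{SZ} develop dynamic programming with a fixed lag, and Dolinsky \cite{Dol} obtains small-lag asymptotics in a regime where the risk parameter diverges. We know of no earlier expansion, in the lag, of the upper or lower value of a stochastic differential game.

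The two values separate for the following reason. At a mixed saddle point the maximizer is indifferent among several actions. It can break the tie with the latest increment of the state, which has size $\sqrt\delta$. But a maximizer who commits to such a rule cannot tell the noise from the drift chosen by the minimizer. That drift moves the increment by only $O(\delta)$, yet it changes the probability of each tie-break by $O(\sqrt\delta)$, which is the order of the whole gain.

We borrow several ideas. That a perturbed matrix game is governed by a game on its optimal sets is due to Mills \cite{Mills}. That tie-breaking information has a first-order value is shown, for static decision problems, by De Lara and Gossner \cite{DG}. Gaussian maximal covariances, and the function $\mathcal I$ of Theorem~\ref{T2.3}, occur in repeated games with incomplete information \cite{MZ,DM,Gen}. We also use the ground state diffusion, as in \cite{ABS}, and a perturbed test function in the spirit of \cite{Evans}.

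Section~2 states the assumptions and the results. Section~3 solves the game on the set of saddle points, and Section~4 proves the main theorems.

\subsection*{Notation}
$B_R$ is the open ball of radius $R$ about the origin, and repeated indices are summed in $a^{ij}\partial_{ij}$. The letter $C$ denotes a constant and $\wp$ a function of the form $C(1+|x|)^k$; both may change from line to line. The value of a matrix game is written $\val$.

By the \emph{minimax theorem} we mean the following case of \cite{Fan}. If $f(\xi,\zeta)$ is convex in $\xi$, and is concave and continuous in $\zeta$ on a compact convex set, then $\inf_\xi\max_\zeta f=\max_\zeta\inf_\xi f$. All selectors are Borel. They exist because a Borel set with non-empty compact sections has a Borel selector \cite[Theorem~18.18]{Kec}; see also \cite[Chapter~18]{AB}.

\section{\bf Settings and main results}

Let $\Act_1,\Act_2$ be finite sets and let $\pAct_i$ be the simplex of probability vectors on $\Act_i$. Functions of $u=(u_1,u_2)$ are extended bilinearly to $\pAct_1\times\pAct_2$. The state in $\Rd$ obeys
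\begin{equation}\label{sde}
\D X_t=b(X_t,U^1_t,U^2_t)\,\D t+\sigma(X_t)\,\D W_t ,
\end{equation}
where $W$ is a $d$-dimensional Wiener process, and the running cost is $c(x,u)\ge0$. Put $a=\sigma\sigma\tr$ and $\Lg^uf=\frac12a^{ij}\partial_{ij}f+b(\cdot,u)\cdot\nabla f$. We assume throughout that, with $C_R=C_0(1+R)^{k_0}$ for some constants $C_0,k_0$:
\begin{itemize}
\item[(A1)] $b(\cdot,u)$, $c(\cdot,u)$ and $\sigma$ are Lipschitz on $B_R$ with constant $C_R$;
\item[(A2)] $\langle b(x,u),x\rangle^++\|\sigma(x)\|^2\le C_0(1+|x|^2)$;
\item[(A3)] $a\ge C_R^{-1}\,\mathrm{Id}$ on $B_R$.
\end{itemize}
The following stability condition is also in force throughout.

\begin{condition}\label{C2.1}
There are $\Lyap\in C^2(\Rd)$ with $\Lyap\ge1$, a positive continuous $\ell$, a compact set $\mathcal K$ and $\theta_0\in(0,1)$ such that
\[
\max_u\Lg^u\Lyap\le-\ell\,\Lyap\quad\text{and}\quad\max_uc(\cdot,u)\le\theta_0\ell\qquad\text{on }\mathcal K^c .
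\]
Either $\ell$ is a constant larger than $\|c\|_\infty$, or $\ell$ is inf-compact. Moreover, $\log\Lyap(x)/\log|x|\to\infty$ as $|x|\to\infty$.
\end{condition}

These are the hypotheses of \cite{BS} with three additions: finite action sets, polynomial growth of $C_R$, and superpolynomial growth of $\Lyap$.

Let $(\fF_t)$ be the natural filtration of $X$ on path space. For $\delta\ge0$, let $\Uadm_i^\delta$ be the set of $\pAct_i$-valued processes that are progressively measurable for $(\fF_{(t-\delta)^+})$. Thus $\Uadm_i^0$ is the class of admissible controls of \cite{BS}, and neither player observes the other's actions. Each pair of controls determines a unique weak solution of \eqref{sde} \cite[Theorem~2.2.11]{book}. By Girsanov's theorem and non-explosion, the laws with a given initial point are all equivalent on each $\fF_t$. We may therefore use stochastic integrals against $X$ as path functionals when defining a control. Player 1 minimizes, and player 2 maximizes,
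\[
\cE_x(U^1,U^2)=\limsup_{T\to\infty}\frac1T\log\Exp_x\Bigl[e^{\int_0^Tc(X_t,U^1_t,U^2_t)\,\D t}\Bigr].
\]

\begin{theorem}[{\cite[Theorem~2.1 and Lemma~4.4]{BS}}]\label{T2.1}
The game on $\Uadm_1^0\times\Uadm_2^0$ has a value $\Lambda\ge0$, independent of $x$. Put $\cA^u=\Lg^u+c(\cdot,u)-\Lambda$. There is a unique positive $V\in C^2(\Rd)$ with $V(0)=1$ such that the matrix game
\[
G(x,u):=\cA^uV(x)
\]
has value $0$ at every $x$. It satisfies $V\le C\Lyap^{\theta_0}$. Let $S_i(x)$ be the set of optimal mixed actions of player $i$ in $G(x,\cdot)$, and $\Sel_i$ the set of selectors of $S_i$. Up to null sets, the stationary Markov saddle points are the elements of $\Sel_1\times\Sel_2$.
\end{theorem}

The bound on $V$ follows from the stochastic representation in \cite[Lemma~4.4]{BS} and Jensen's inequality.

Fix $\tau\in[0,1)$ and an initial point $x$. The upper and lower values with lag are
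\[
\bar\Lambda_\delta=\inf_{U^1\in\Uadm_1^\delta}\ \sup_{U^2\in\Uadm_2^{\tau\delta}}\cE_x(U^1,U^2),\qquad
\underline\Lambda_\delta=\sup_{U^2\in\Uadm_2^{\tau\delta}}\ \inf_{U^1\in\Uadm_1^\delta}\cE_x(U^1,U^2).
\]
A \emph{randomized} control of player 1 is an element of $\Uadm_1^\delta$ depending measurably on a random seed $\vartheta$, which is independent of $W$ and hidden from player 2. The expectation in $\cE_x$ then includes the seed. Let $\Lambda^{\rm r}_\delta$ be defined like $\bar\Lambda_\delta$, with the infimum taken over randomized controls.

We define the constants $\bar\kappa$ and $\underline\kappa$ together, by distinguishing two cases.
\begin{itemize}
\item \emph{Case I.} The drift is arbitrary, and we put $\beta=0$.
\item \emph{Case II.} The drift is \emph{additive}, that is, $b(x,u)=b_1(x,u_1)+b_2(x,u_2)$. We normalize so that $b_1(\cdot,i_0)=0$ for some $i_0\in\Act_1$, and put $\beta=\sigma^{-1}b_1$.
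\end{itemize}
Given $\Gamma=(\Gamma_j)_{j\in\Act_2}$ with $\Gamma_j\in L^2((\tau,1);\Rd)$, let $(Z_j)$ be a centered Gaussian vector with covariances $\langle\Gamma_j,\Gamma_k\rangle$. For $\nu\in\pAct_2$ set
\[
\cT(\Gamma,\nu)=\max\bigl\{\Exp[Z_\xi]\;:\;\xi\text{ has law }\nu\bigr\},
\]
the maximum being over all couplings of $\xi$ with $Z$. Let $\cM$ be the class of measurable stationary $\pAct_1$-valued processes $m=(m_r)_{r\in\RR}$, and write $\bar m=\Exp[m_0]$. We shall see that $G$ is locally Lipschitz in $x$. Its gradient $\nabla G$ is set to zero on the null set where some entry of $G$ is not differentiable. Define
\begin{align}
\Gamma^m_j(x,\rho)&=\sigma\tr(x)\nabla G(x,\bar m,j)+\Exp\bigl[G(x,m_0,j)\,\beta(x,m_{-\rho})\bigr],\qquad\rho\ge0,\label{Gamma}\\
\cR(x,\mu,\nu)&=\frac1{V(x)}\,\inf\bigl\{\cT(\Gamma^m(x,\cdot),\nu)\;:\;m\in\cM,\ \bar m=\mu\bigr\}.\label{R}
\end{align}
In Case I the infimum is redundant. Finally let $\tL^uf=\Lg^uf+\langle a\nabla\log V,\nabla f\rangle$, so that
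\begin{equation}\label{twist}
\cA^u(Vf)=V\,\tL^uf+f\,G(\cdot,u).
\end{equation}
For $v\in\Sel_1\times\Sel_2$, the ground state diffusion with generator $\tL_v=\tL^{v(x)}$ has a unique invariant probability measure $\varpi_v$ (Lemma~\ref{L3.1}). Put
\begin{equation}\label{kappa}
\kappa=\inf_{v_1\in\Sel_1}\ \sup_{v_2\in\Sel_2}\int_{\Rd}\cR\bigl(x,v_1(x),v_2(x)\bigr)\,\varpi_v(\D x).
\end{equation}
We write $\bar\kappa$ for this number in Case I and $\underline\kappa$ in Case II.

\begin{theorem}\label{T2.2}
Let the action sets be finite, and assume {\rm(A1)--(A3)} and Condition~\ref{C2.1}. For every initial point and every $\tau\in[0,1)$, the following hold as $\delta\downarrow0$.
\begin{enumerate}
\item[(i)] $\bar\Lambda_\delta=\Lambda+\bar\kappa\sqrt\delta+o(\sqrt\delta)$, and $0\le\bar\kappa<\infty$.
\item[(ii)] If the drift is additive, then $\underline\Lambda_\delta$ and $\Lambda^{\rm r}_\delta$ both equal $\Lambda+\underline\kappa\sqrt\delta+o(\sqrt\delta)$, and $0\le\underline\kappa\le\bar\kappa$.
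\end{enumerate}
\end{theorem}

We do not determine the lower value for non-additive drifts.

\begin{remark}
The constant $\bar\kappa$ is proportional to $\sqrt{1-\tau}$, so the leading term in (i) depends only on the difference of the two lags. Also, $\bar\kappa=0$ if $S_1(x)$ contains a pure action $i$ for a.e.\ $x$, as it does in a minimization problem. Indeed, $G(x,i,j)=0$ whenever $\nu_j>0$ for some $\nu\in S_2(x)$, and the gradient of $G(\cdot,i,j)$ vanishes a.e.\ on its zero set. The square root is thus an effect of mixing.
\end{remark}

For two actions the constants can be made more explicit. Let $\Act_1=\Act_2=\{-1,1\}$, and identify a mixed action with its mean. Let $\cO$ be the open set on which the matrix game has a unique, completely mixed saddle point $(p(x),q(x))$. On $\cO$,
\[
G(x,u)=V(x)\,\Delta(x)\,(u_1-p(x))\,(u_2-q(x)),
\]
with $\Delta\ne0$ and $\Delta,p,q$ locally Lipschitz. Let $\mathcal I(q)$ be twice the standard normal density evaluated at the normal quantile of order $(1+q)/2$.

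\begin{theorem}\label{T2.3}
In the setting of Theorem~\ref{T2.2}, let $\Act_1=\Act_2=\{-1,1\}$ and $b(x,u)=g(x)u_1+b_0(x,u_2)$. Suppose that $G(x,\cdot)$ has a unique saddle point for a.e.\ $x$, and let $\varpi$ be the corresponding invariant measure. Then
\begin{align*}
\bar\kappa&=\sqrt{1-\tau}\int_{\cO}\mathcal I(q)\,|\Delta|\,|\sigma\tr\nabla p|\,\D\varpi,\\
\underline\kappa&=\int_{\cO}\mathcal I(q)\,|\Delta|\,\inf_\Sigma\Bigl(\int_\tau^1\bigl|\sigma\tr\nabla p-\Sigma(\rho)\,\sigma^{-1}g\bigr|^2\D\rho\Bigr)^{1/2}\D\varpi,
\end{align*}
where at each $x$ the infimum is over the autocovariance functions $\Sigma$ of stationary $[-1,1]$-valued processes with mean $p(x)$. Moreover, $\underline\kappa<\bar\kappa$ if and only if $g\cdot\nabla p\ne0$ on a subset of $\cO$ of positive Lebesgue measure. In that case $\underline\Lambda_\delta<\bar\Lambda_\delta$ for all sufficiently small $\delta>0$.
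\end{theorem}

\begin{example}
Let $d=1$, $\sigma=1$, $\alpha\ge0$, and
\[
b(x,u)=-x+\alpha(u_1-\tanh x),\qquad c(x,u)=2+(u_1-\tanh x)\,u_2 .
\]
Condition~\ref{C2.1} holds with $\Lyap=e^{x^2/2}$ and $\ell=1+x^2/4$. Without lag either player can force $c=2$, so $\Lambda=2$ and $V=1$. Hence $p=\tanh$, $q=0$, $\Delta=1$, and $\varpi$ is the centered normal law of variance $1/2$. Every admissible $\Sigma$ is at most $1-p^2=p'$, and processes constant in time realize all constants in $[0,1-p^2]$. Therefore
\[
\bar\kappa=\frac{\sqrt{2(1-\tau)}}{\pi}\int_\RR\frac{e^{-x^2}}{\cosh^2x}\,\D x,\qquad\underline\kappa=(1-\alpha)^+\,\bar\kappa .
\]
For every $\alpha>0$ a small lag destroys the value. For $\alpha\ge1$ private randomization removes the whole leading cost of the lag.
\end{example}

\section{\bf A game on the set of saddle points}

In this section we study the ergodic game \eqref{kappa}, in either of the two cases. Its Isaacs operator is
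\[
\cH w(x)=\min_{\mu\in S_1(x)}\ \max_{\nu\in S_2(x)}\bigl[\tL^{\mu,\nu}w(x)+\cR(x,\mu,\nu)\bigr].
\]
Put $\tLyap=\Lyap/V$. By Theorem~\ref{T2.1}, $\tLyap$ grows faster than every polynomial.

\begin{theorem}\label{T3.1}
The number $\kappa$ is finite and non-negative, and the infimum and supremum in \eqref{kappa} can be interchanged. For every $\eta>0$ there are compactly supported $w^\pm\in W^{2,2d}(\Rd)$, with $a^{ij}\partial_{ij}w^\pm$ bounded, such that
\begin{equation}\label{corr}
\pm(\cH w^\pm-\kappa)\le\eta\,\tLyap\qquad\text{a.e.\ in }\Rd .
\end{equation}
\end{theorem}

We begin with three lemmas. Fix $\theta$ and $\theta_1$ with $\theta_0<\theta<\theta_1<1$.

\begin{lemma}\label{L3.1}
\begin{enumerate}
\item[(i)] $G$ is locally Lipschitz and $|G|+|\nabla G|\le\wp V\le C\Lyap^\theta$. For all $x,y\in\Rd$, $\mu\in S_1(y)$ and $\nu\in S_2(y)$,
\[
\max_jG(x,\mu,j)\le C\Lyap^\theta(x)|x-y|,\qquad\min_iG(x,i,\nu)\ge-C\Lyap^\theta(x)|x-y| .
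\]
\item[(ii)] There are $C_1,\gamma>0$ such that, for all $u$,
\[
\cA^u\Lyap\le C_1V-\gamma\Lyap,\qquad\Lg^u\Lyap+\theta^{-1}c(\cdot,u)\Lyap\le C\Lyap .
\]
\item[(iii)] For $v\in\Sel_1\times\Sel_2$ we have $\tL_v\tLyap\le C_1-\gamma\tLyap$. The diffusion generated by $\tL_v$ is positive recurrent, $\varpi_v$ has a positive density, and $\int\tLyap\,\D\varpi_v\le C_1/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x_0$, let $r=(2+|x_0|)^{-k}$, and put $\hat V(z)=V(x_0+r\sigma(x_0)z)/V(x_0)$. Then
\[
\tfrac12\hat a^{ij}\partial_{ij}\hat V+\val\bigl[\hat b(z,\cdot)\cdot\nabla\hat V+\hat c(z,\cdot)\hat V\bigr]=0\quad\text{in }B_4,
\]
where $\hat a=\sigma(x_0)^{-1}a\,(\sigma(x_0)^{-1})\tr$, $\hat b=r\sigma(x_0)^{-1}b$ and $\hat c=r^2(c-\Lambda)$. By (A1)--(A3) we can choose $k$, independent of $x_0$, so that $\hat a-\mathrm{Id}$, $\hat b$ and $\hat c$ have norm at most $1/2$ in $C^{0,1}(B_4)$. After inserting selectors the equation is linear. Harnack's inequality and the interior Sobolev estimate \cite[Corollary~9.25, Theorem~9.11]{GT} then bound $\hat V$ in $C^{1,1/2}(B_2)$. The term $\val[\,\cdot\,]$ is therefore bounded in $C^{1/2}(B_2)$, and the Schauder estimate bounds $D^2\hat V(0)$. Thus $|\nabla V|+|D^2V|\le\wp V$.

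Now $G/V=A-\val A$ with $A=b\cdot\nabla\log V+c$. Hence $G/V$, and its Lipschitz constant on the unit ball about $x$, are bounded by $\wp(x)$. Since $G(y,\mu,j)\le0\le G(y,i,\nu)$, part (i) follows.

Part (ii) follows from Condition~\ref{C2.1} and $\Lambda\ge0$, with $\gamma=(1-\theta_0)\inf\ell$. The inequality in (iii) comes from (ii) and \eqref{twist}, because $G(x,v(x))=0$. The remaining assertions are standard consequences of this Lyapunov inequality and (A3); see \cite[Sections~2.5 and~2.6]{book}.
\end{proof}

Let $\sY$ be a $d$-dimensional Wiener process, and let $\cN$ be the set of $\pAct_2$-valued functionals of $\sY_{[0,1-\tau]}$. It is convex and weakly compact in $L^2$. For $N\in\cN$ define the kernel $K^N=(K^N_j)$, of norm at most $1$ in $L^2(\tau,1)$, by
\[
\langle K^N,\Gamma\rangle=\sum_j\Exp\Bigl[N_j\int_0^{1-\tau}\Gamma_j(1-r)\cdot\D\sY_r\Bigr].
\]
These stochastic integrals have the law of $(Z_j)$. Viewing $N$ as the conditional law of $\xi$, we get
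\begin{equation}\label{TN}
\cT(\Gamma,\nu)=\max\bigl\{\langle K^N,\Gamma\rangle\;:\;N\in\cN,\ \Exp[N]=\nu\bigr\}.
\end{equation}
Note also that a mixture of stationary laws is stationary, and that $(\bar m,\Gamma^m)$ is affine in the law of $m$.

\begin{lemma}\label{L3.2}
\begin{enumerate}
\item[(i)] $0\le\cT(\Gamma,\nu)\le\|\Gamma\|$. The function $\cT$ is convex and $1$-Lipschitz in $\Gamma$, and concave in $\nu$. Moreover $|\cT(\Gamma,\nu)-\cT(\Gamma,\nu')|\le C\|\Gamma\|\,|\nu-\nu'|^{1/2}$.
\item[(ii)] For $m\in\cM$ and $\mu\in\pAct_1$ there is $m'\in\cM$ with mean $\mu$ such that
$\|\Gamma^{m'}(x,\cdot)-\Gamma^m(x,\cdot)\|\le\wp(x)V(x)\,|\bar m-\mu|$.
\item[(iii)] There are processes $m^{l,\mu}\in\cM$, $l\in\mathbb N$, with mean $\mu$ and depending on $\mu$ in a Borel way, such that for all $x$ and $\mu$ the kernels $\Gamma^{m^{l,\mu}}(x,\cdot)$ are dense in $\{\Gamma^m(x,\cdot):\bar m=\mu\}$.
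\item[(iv)] $\cR$ is Borel and $0\le\cR\le\wp$. It is continuous in $(\mu,\nu)$, convex in $\mu$ and concave in $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximal coupling of probability vectors $\mu,\mu'$ gives a stochastic matrix $\mathsf P=\mathsf P(\mu,\mu')$, Borel in its arguments, with $\mu\mathsf P=\mu'$ and $\sum_i\mu_i(1-\mathsf P_{ii})=\frac12|\mu-\mu'|_1$. If $\zeta$ is a random probability vector with mean $\mu$, then
\begin{equation}\label{couple}
\Exp[\zeta\mathsf P]=\mu',\qquad\Exp|\zeta\mathsf P-\zeta|_1\le|\mu-\mu'|_1 .
\end{equation}
Taking $\zeta=N$ gives the H\"older bound in (i). The rest of (i) is immediate from \eqref{TN}. For (ii) take $m'=m\mathsf P(\bar m,\mu)$, and use \eqref{couple} and Lemma~\ref{L3.1}(i).

The kernel $\Gamma^m$ depends on $m$ only through $\bar m$ and the function $\rho\mapsto\Exp[m_0\otimes m_{-\rho}]$ in $L^2(\tau,1)$, and it does so continuously. These pairs lie in a separable space. Choose a sequence $m^l$ whose pairs are dense among them, and put $m^{l,\mu}=m^l\mathsf P(\bar m^l,\mu)$. Then (iii) follows from (ii).

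By (iii) the infimum in \eqref{R} is countable, so $\cR$ is Borel. The bounds and the continuity follow from (i), (ii) and Lemma~\ref{L3.1}(i). In $\nu$, $\cR$ is an infimum of concave functions. In $\mu$, it is the infimum of a convex function of the law of $m$ under the affine constraint $\bar m=\mu$, so it is convex.
\end{proof}

The next lemma will be used in Section~4.

\begin{lemma}\label{L3.3}
\begin{enumerate}
\item[(i)] There is a finite Borel function $h\ge1$ such that, for all $x,\mu,\nu$,
\[
\dist(\mu,S_1(x))\le h(x)\max_jG(x,\mu,j),\qquad\dist(\nu,S_2(x))\le-h(x)\min_iG(x,i,\nu).
\]
\item[(ii)] For a.e.\ $y$ we have $\nabla G(y,\mu,\nu)=0$ on $S_1(y)\times S_2(y)$. For such $y$, $\sum_j\nu_j\Gamma^m_j(y,\rho)=0$ whenever $\bar m\in S_1(y)$, $\nu\in S_2(y)$ and $\rho\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Hoffman's bound \cite{Hof}: the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. The least admissible $h\ge1$ is Borel, since it suffices to test rational $\mu,\nu$.

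For (ii), take $v_i\in\Sel_i$, and let $y$ be a point at which $G$ is differentiable and $v_1$ is approximately continuous. Optimality gives
\[
0\ge G(x,v_1(x),v_2(y))-G(y,v_1(x),v_2(y))=\nabla G(y,v_1(x),v_2(y))\cdot(x-y)+o(|x-y|).
\]
Let $x\to y$ within a set of density one along which $v_1(x)\to v_1(y)$. Every direction occurs in the limit, so $\nabla G(y,v_1(y),v_2(y))=0$. Each $S_i$ has a countable family of selectors that is pointwise dense \cite[Chapter~18]{AB}, and the first claim follows. For the second, $G(y,m_0,\nu)$ is non-negative with mean zero, so it vanishes almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3.1}]
Write $\cH w=\frac12a^{ij}\partial_{ij}w+H(x,\nabla w)$. The function $H$ is Borel and locally bounded. It is Lipschitz in its second argument, locally uniformly in $x$. By Lemma~\ref{L3.2}(iv) the min-max defining $\cH$ has a saddle point. In particular, for each $w$ there is $v\in\Sel_1\times\Sel_2$ with $\cH w=\tL_vw+\cR(\cdot,v)$.

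Put $\cZ=\tLyap^{1/2}$. By concavity of the square root, $\tL_v\cZ\le C-\frac\gamma2\cZ$. Since $\cR\le C\cZ$, there are constants $c_1,c_2$ such that $\tL_v(c_1\cZ)+\cR(\cdot,v)\le c_2$ for all $v$.

Let $\alpha\in(0,1)$. The problem $\cH w=\alpha w$ in $B_k$, $w=0$ on $\partial B_k$, has a solution in $W^{2,2d}(B_k)$ by the Leray--Schauder theorem. Indeed, a solution of $\frac12a^{ij}\partial_{ij}w-\alpha w+tH(x,\nabla w)=0$ with $t\in[0,1]$ solves a linear equation with uniformly bounded drift and right-hand side, which gives the a priori bound. The maximum principle yields $0\le w\le c_1\cZ+c_2/\alpha$. Letting $k\to\infty$ and using interior estimates, we obtain $w_\alpha\in W^{2,2d}_{\rm loc}(\Rd)$ with
\[
\cH w_\alpha=\alpha w_\alpha,\qquad0\le\alpha w_\alpha\le\alpha c_1\cZ+c_2 .
\]
Multiply the equation by $\alpha$ and use the interior estimates again. Along a sequence $\alpha\to0$, the functions $\alpha w_\alpha$ converge in $C^1_{\rm loc}$, and weakly in $W^{2,2d}_{\rm loc}$, to a function $f$ with $0\le f\le c_2$ and $\min_{S_1}\max_{S_2}\tL^{\mu,\nu}f=0$. Thus $\tL_vf=0$ for some $v$, and by recurrence $f$ is a constant $\kappa'$. Since $\cZ=o(\tLyap)$, we can fix $\alpha$ with $|\cH w_\alpha-\kappa'|\le\eta\tLyap$.

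Next we truncate. The function $z=\pm w_\alpha+\eta\tLyap$ tends to $+\infty$ at infinity. Let $\phi$ be smooth and concave, with $\phi'=1$ on $(-\infty,k]$ and $\phi=0$ on $[k+1,\infty)$. Then $w^\pm=\pm\phi(z)$ has compact support, and $a^{ij}\partial_{ij}w^\pm$ is bounded. For $(\mu,\nu)\in S_1(x)\times S_2(x)$, concavity and Lemma~\ref{L3.1}(iii) give
\[
\pm\bigl(\tL^{\mu,\nu}w^\pm+\cR-\kappa'\bigr)\le\pm\phi'(z)\bigl(\tL^{\mu,\nu}w_\alpha+\cR-\kappa'\bigr)+\eta C_1+\Ind_{\{z>k\}}|\cR-\kappa'| .
\]
For large $k$ the last term is at most $\eta\tLyap$. Taking the min-max and rescaling $\eta$, we get \eqref{corr} with $\kappa'$ in place of $\kappa$.

Finally, let $v_1$ be an outer minimizing selector in $\cH w^+$. For every $v_2\in\Sel_2$ we have $\tL_vw^++\cR(\cdot,v)\le\kappa'+\eta\tLyap$ a.e., and $\int\tL_vw^+\,\D\varpi_v=0$ by the It\^o--Krylov formula. So the inf-sup in \eqref{kappa} is at most $\kappa'+\eta C_1/\gamma$. In the same way, $w^-$ shows that the sup-inf is at least $\kappa'-\eta C_1/\gamma$. As $\eta$ is arbitrary, both equal $\kappa'$.
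\end{proof}

\section{\bf Proofs of Theorems~\ref{T2.2} and~\ref{T2.3}}

We construct one control for each player and treat Cases I and II together. Write $\eps=\sqrt\delta$. Fix $\eta\in(0,1)$ and one of the signs $\pm$. The upper sign belongs to the construction for player 1, and the lower sign to that for player 2. With $w=w^\pm$ from Theorem~\ref{T3.1} and $\eta'=7\eta/\gamma$, put
\begin{gather*}
\lambda=\Lambda+\eps(\kappa\pm C_1\eta'),\qquad M_t=e^{\int_0^t[c(X_s,U_s)-\lambda]\,\D s},\\
\Phi(x,u)=\cA^u(Vw)(x)-\kappa V(x).
\end{gather*}
We take $\delta<1$ so small that $|\lambda-\Lambda|\le1$. By \eqref{twist}, $|\Phi|\le C_\Phi V$ for some constant $C_\Phi$. By \eqref{twist} and \eqref{corr},
\begin{equation}\label{v}
\pm\sv\le\eta\Lyap\ \text{ a.e.},\quad\text{where}\quad
\sv(y):=\min_{\mu\in S_1(y)}\ \max_{\nu\in S_2(y)}\,[\Phi+V\cR](y,\mu,\nu).
\end{equation}
The minimax theorem, applied for each fixed $\mu$, gives
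\begin{equation}\label{v2}
\sv(y)=\inf_{m:\ \bar m\in S_1(y)}\ \max_{\nu\in S_2(y)}\bigl[\Phi(y,\bar m,\nu)+\cT(\Gamma^m(y,\cdot),\nu)\bigr].
\end{equation}
Let $\fG_t$ be generated by $\fF_t$ and the seed, if there is one. Fix selectors $v_i^*\in\Sel_i$. We first bound the loss from using them at the delayed state.

\begin{lemma}\label{L4.1}
For any controls, any bounded stopping time $s$, and $t=s+r$ with $r\in[0,1]$,
\begin{equation}\label{mom}
\Exp\bigl[(M_t/M_s)^{1/\theta}\,\Lyap(X_t)\,\big|\,\fG_s\bigr]\le C\Lyap(X_s),
\end{equation}
and the same holds with exponent $1$ in place of $1/\theta$. There is also a constant $C_2$, independent of $\delta$ and of the controls, with the following property. Let $t\ge\delta$, and let $\hat\Phi$ be any Borel function with $|\hat\Phi|\le C_\Phi V$. On any event of $\fG_{t-\delta}$ on which $U^1_t=v_1^*(X_{t-\delta})$ (upper sign) or $U^2_t=v_2^*(X_{t-\delta})$ (lower sign),
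\begin{equation}\label{off}
\pm\Exp\bigl[M_t\,(G+\eps\hat\Phi)(X_t,U_t)\,\big|\,\fG_{t-\delta}\bigr]\le C_2\,\eps\,M_{t-\delta}\,\Lyap^{\theta_1}(X_{t-\delta}).
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from Lemma~\ref{L3.1}(ii), It\^o's formula and Fatou's lemma. By (A1), (A2) and the Burkholder--Davis--Gundy inequality, for every $k$,
\begin{equation}\label{incr}
\Exp\bigl[|X_{s+r}-X_s|^k\,\big|\,\fG_s\bigr]^{1/k}\le\wp(X_s)\sqrt r .
\end{equation}
Lemma~\ref{L3.1}(i) gives $\pm(G+\eps\hat\Phi)(X_t,U_t)\le C\Lyap^\theta(X_t)(|X_t-X_{t-\delta}|+\eps)$ on the event in question. Now apply H\"older's inequality with exponent $1/\theta$, and use \eqref{mom}, \eqref{incr} and $\wp\Lyap^\theta\le C\Lyap^{\theta_1}$.
\end{proof}

Choose $R$ so that $B_R$ contains the support of $w$ and $C_2\Lyap^{\theta_1}\le\eta\Lyap$ outside $B_R$. Put $C_3=\sup_{B_R}(C_2\Lyap^{\theta_1}+2C_\Phi V)$. We choose a compact set $F\subset B_R$, with $E:=B_R\setminus F$, such that:
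\begin{itemize}
\item[(F1)] \eqref{v} and Lemma~\ref{L3.3}(ii) hold at every point of $F$, and $h\le h_0$ on $F$ for a constant $h_0$;
\item[(F2)] $\Phi|_F$ is continuous, and $G(y+z,u)=G(y,u)+\nabla G(y,u)\cdot z+o(|z|)$ uniformly in $y\in F$;
\item[(F3)] some compactly supported $\chi\in W^{2,2d}(\Rd)$ satisfies $\cA^u\chi\le\eta-C_3\Ind_E$ a.e., for all $u$.
\end{itemize}
By the theorems of Lusin and Egorov, (F1) and (F2) can be met with $|E|$ arbitrarily small. For (F3), solve $\frac12a^{ij}\partial_{ij}\chi_0=-C_3\Ind_E$ in $B_{R+1}$ with zero boundary values. Then $\|\chi_0\|_{C^1}\le C|E|^{1/(2d)}$. If $|E|$ is small, the product of $\chi_0$ with a fixed smooth cut-off equal to $1$ on $B_R$ has the required property. By Tietze's theorem we fix a continuous $\hat\Phi$ with $|\hat\Phi|\le C_\Phi V$ and $\hat\Phi=\Phi$ outside $E$.

Given an integer $n\ge2$, define stopping times and \emph{blocks} by
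\begin{gather*}
s_1=\inf\{t\ge0:X_t\in F\},\qquad s_{k+1}=\inf\{t\ge s_k+n\delta:X_t\in F\},\\
I_k=[\,s_k+\delta,\ s_k+(n+1)\delta\,).
\end{gather*}
The blocks are disjoint, and the event $\{t\in I_k\}$ is known at time $t-\delta$. If $t\ge\delta$ lies in no block, then $X_{t-\delta}\notin F$. Outside the blocks, the control that we construct for player $i$ will be $v_i^*(X_{(t-\delta)^+})$.

From now on, constants $C$ may depend on $\eta$ and $F$, but not on $n$, $\delta$ or the controls. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $n$. They are uniform in the block and in the controls.

Let $\PP$ be the joint law of $X$ and the seed, and put $Y_t=W_t+\int_0^t\beta(X_s,U^1_s)\,\D s$. In Case I there is no seed, and we set $\QQ=\PP$. In Case II,
\begin{equation}\label{Y}
Y_t=\int_0^t\sigma^{-1}(X_s)\bigl(\D X_s-b_2(X_s,U^2_s)\,\D s\bigr),
\end{equation}
and we let $\QQ$ be the product of the law of $X$ under the controls $(i_0,U^2)$ with the law of the seed. In both cases $Y$ is a $(\fG_t)$-Wiener process under $\QQ$. The density $D_t$ of $\PP$ with respect to $\QQ$ on $\fG_t$ is the stochastic exponential of $\int\beta(X,U^1)\cdot\D Y$.

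Consider one block, on the event that $s=s_k$ is finite. Write $y=X_s\in F$ and, for $r\in[0,n+1]$,
\[
t=s+r\delta,\qquad u_r=U_t,\qquad\sY_r=\frac{Y_t-Y_s}\eps,\qquad\sX_r=\frac{\sigma^{-1}(y)(X_t-y)}\eps .
\]
Within a block we omit the argument $y$ from $G,\nabla G,\Phi,\beta,\sigma,\Gamma^m,S_i$ and $\sv$. Define
\[
J_r=G(u_r)+\eps\Bigl\{\Phi(u_r)+\nabla G(u_r)\cdot\sigma\sY_r+G(u_r)\int_0^r\beta(u^1_\rho)\cdot\D\sY_\rho\Bigr\}.
\]

\begin{lemma}\label{L4.2}
For any controls, uniformly in $r\in[0,n+1]$,
\begin{align*}
\Exp\bigl[(M_t/M_s)\,(G+\eps\hat\Phi)(X_t,U_t)\,\big|\,\fG_s\bigr]&=\EQ[J_r\,|\,\fG_s]+o(\eps),\\
\Exp\bigl[(M_t/M_s)\,\Lyap(X_t)\,\big|\,\fG_s\bigr]&\ge\Lyap(y)-o(1).
\end{align*}
\end{lemma}

\begin{proof}
Let $\Omega_0$ be the event that $X$ stays within distance $1$ of $y$ during $[s,t]$. Under both $\PP$ and $\QQ$, the conditional probability of $\Omega_0^c$ is $O(\delta^l)$ for every $l$. By H\"older's inequality, \eqref{mom} and $|G+\eps\hat\Phi|\le C\Lyap^\theta$, the event $\Omega_0^c$ contributes $o(\eps)$ to each side of the first formula.

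Up to the exit time from this ball the coefficients are bounded and Lipschitz. So on $\Omega_0$, with errors measured in $L^4(\QQ(\,\cdot\,|\fG_s))$,
\begin{gather*}
M_t/M_s=1+O(\delta),\qquad X_t-y=\eps\sigma\sY_r+O(\delta),\\
D_t/D_s=1+\eps\int_0^r\beta(u^1_\rho)\cdot\D\sY_\rho+O(\delta).
\end{gather*}
By (F2) and the continuity of $\hat\Phi$, in the same sense,
\[
(G+\eps\hat\Phi)(X_t,U_t)=G(u_r)+\eps\bigl\{\Phi(u_r)+\nabla G(u_r)\cdot\sigma\sY_r\bigr\}+o(\eps).
\]
Multiplying these expansions and using Bayes' formula gives the first claim. The second follows by restricting to $\Omega_0$, since $\Lyap$ is positive and continuous.
\end{proof}

In the next lemma the seed is a sequence $(\vartheta_k)$ of independent variables, and $\vartheta_k$ is used only in $I_k$. Let $\fH$ be generated by $\fF_{s_k}$ and $\vartheta_1,\dots,\vartheta_{k-1}$. When there is no seed, $\fH=\fG_{s_k}$.

\begin{lemma}\label{L4.3}
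Player 1 has a control with lag $\delta$, randomized in Case II and not randomized in Case I, such that for every $U^2\in\Uadm_2^{\tau\delta}$ and in every block,
\[
\frac1n\int_1^{n+1}\EQ[J_r\,|\,\fH]\,\D r\le\eps\Bigl(\sv+\eta+\frac Cn\Bigr)+o(\eps).
\]
\end{lemma}

\begin{proof}
By \eqref{v2} and Lemma~\ref{L3.2}(iii), we can choose $\mu\in S_1$ and $l$, as Borel functions of $y$, so that $m=m^{l,\mu}$ and $\Gamma=\Gamma^m$ satisfy
\begin{equation}\label{cert1}
\max_{\nu\in S_2}\bigl[\Phi(\mu,\nu)+\cT(\Gamma,\nu)\bigr]\le\sv+\eta .
\end{equation}
In Case II the path $m$ is drawn using $\vartheta_k$. In Case I we take $m\equiv\mu$. For $\xi\in\RR^{\Act_2}$ let
\[
\Theta(\xi)=\min_{\mu'\in\pAct_1}\ \max_{\nu\in\pAct_2}\bigl[\eps^{-1/2}G(\mu',\nu)+\xi\cdot\nu+\Phi(\mu,\nu)+\cT(\Gamma,\nu)\bigr].
\]
Suppose that $\xi\cdot\nu=0$ for all $\nu\in S_2$. Interchange the minimum and the maximum, and compare $\nu$ with its nearest point in $S_2$, at distance $z\le2$. Lemmas~\ref{L3.2}(i) and~\ref{L3.3}(i) and \eqref{cert1} give
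\begin{equation}\label{Theta}
\Theta(\xi)\le\sv+\eta+\max_{0\le z\le2}\Bigl[-\frac z{h_0\sqrt\eps}+|\xi|z+C\sqrt z\Bigr]\le\sv+\eta+C\sqrt\eps\,(1+|\xi|^2).
\end{equation}

For $r\ge2$ define vectors $\Xi_r,Z_r\in\RR^{\Act_2}$ by
\[
\Xi_r(j)=\nabla G(\mu,j)\cdot\sigma\sY_1+\int_1^{r-1}\Gamma_j(r-\rho)\cdot\D\sY_\rho,\qquad
Z_r(j)=\int_{r-1}^r\Gamma_j(r-\rho)\cdot\D\sY_\rho .
\]
Let $\hat\Xi_r$ be defined like $\Xi_r$, with $\sX$ in place of $\sY$. It is a functional of the path up to time $t-\delta$, and its definition does not involve $U^2$. By (A1) and \eqref{incr}, $\hat\Xi_r-\Xi_r=O(\eps)$ in $L^2(\QQ(\,\cdot\,|\fG_s))$. By Lemma~\ref{L3.3}(ii), $\hat\Xi_r\cdot\nu=0$ for all $\nu\in S_2$. Let $\mu'_r$ attain the minimum in $\Theta(\hat\Xi_r)$. The control of player 1 in the block is
\[
u^1_r=m_r\quad(1\le r<2),\qquad u^1_r=(1-\sqrt\eps)\,m_r+\sqrt\eps\,\mu'_r\quad(2\le r<n+1).
\]

Under $\QQ$, the seed $\vartheta_k$ is independent of $X$ and of the earlier seeds. The processes $u^2$, $\sY$ and $\mu'$ are functionals of $X$, and $u^1_\rho$ does not depend on $\vartheta_k$ for $\rho<1$. So we may average over $m$ first. For $r\in[1,2)$ this gives $\EQ[J_r|\fH]\le C\eps$, because $G(\mu,u^2_r)\le0$. For $r\ge2$, stationarity, \eqref{Gamma} and the stochastic Fubini theorem show that the average of $J_r$ is
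\begin{multline*}
G(\mu,u^2_r)\Bigl[1-\sqrt\eps+\eps\int_0^1\beta(u^1_\rho)\cdot\D\sY_\rho\Bigr]\\
+\eps\Bigl\{\eps^{-1/2}G(\mu'_r,u^2_r)+\Phi(\mu,u^2_r)+(\hat\Xi_r+Z_r)\cdot u^2_r\Bigr\},
\end{multline*}
up to an error $O(\eps^{3/2})$ in $L^1$. Since $G(\mu,u^2_r)\le0$, the first term is positive only when the square bracket is negative. Its expectation is therefore at most $O(\eps^2)$.

For the second term, condition on $\fG_{t-\delta}$ and put $\nu=\EQ[u^2_r|\fG_{t-\delta}]$. The action $u^2_r$ is known at time $t-\tau\delta$, so the part of $Z_r$ coming from $[r-\tau,r]$ contributes nothing. The remaining part is conditionally Gaussian, with the covariances used in the definition of $\cT$. Hence
\[
\EQ[Z_r\cdot u^2_r\,|\,\fG_{t-\delta}]\le\cT(\Gamma,\nu),
\]
and the conditional expectation of the expression in braces is at most $\Theta(\hat\Xi_r)$. By \eqref{Theta}, $\EQ[J_r|\fH]\le\eps(\sv+\eta)+O(\eps^{3/2})$ for $r\ge2$. Integrating in $r$ proves the lemma, since $|\sv|\le C$ on $F$.
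\end{proof}

\begin{lemma}\label{L4.4}
For every $U^1\in\Uadm_1^\delta$ there is $U^2\in\Uadm_2^{\tau\delta}$ such that, in every block,
\[
\frac1n\int_1^{n+1}\EQ[J_r\,|\,\fH]\,\D r\ge\eps\Bigl(\sv-\frac Cn\Bigr)-o(\eps).
\]
In Case II the control $U^2$ does not depend on $U^1$.
\end{lemma}

\begin{proof}
Insert \eqref{TN} in \eqref{v2}, and apply the minimax theorem on the weakly compact set $\{N\in\cN:\Exp[N]\in S_2\}$. We obtain $N$, with mean $\nu\in S_2$ and kernel $K=K^N$, such that $\Phi(\bar m,\nu)+\langle K,\Gamma^m\rangle\ge\sv$ whenever $\bar m\in S_1$. By Lemmas~\ref{L3.2}(ii) and~\ref{L3.3}(i) there is a constant $L$, independent of $y\in F$, such that
\[
\Phi(\bar m,\nu)+\langle K,\Gamma^m\rangle+L\max_jG(\bar m,j)\ge\sv\qquad\text{for all }m\in\cM .
\]
A second application of the minimax theorem gives $\nu'\in\pAct_2$ with
\begin{equation}\label{cert2}
\Phi(\bar m,\nu)+\langle K,\Gamma^m\rangle+L\,G(\bar m,\nu')\ge\sv\qquad\text{for all }m\in\cM .
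\end{equation}
It suffices to impose \eqref{cert2} on the sequence $m^l$ from the proof of Lemma~\ref{L3.2}. For each $y$ the admissible pairs $(N,\nu')$ form a weakly compact set. So $(N,\nu')$ can be chosen Borel in $y$.

Let $N^\eps=\Exp[N\,|\,\sY_{[0,1-\eps]}]$, and let $N_r$ be this functional evaluated on the path $\sY_{r-1+\,\cdot}-\sY_{r-1}$. Let $\nu''_r$ attain the maximum in
\begin{equation}\label{track}
\max_{\nu''\in\pAct_2}\ \min_{\mu\in\pAct_1}\bigl[\eps^{-1/2}G(\mu,\nu'')+\nabla G(\mu,\nu)\cdot\sigma\sY_{r-1}\bigr]\ \ge\ -C\sqrt\eps\,|\sY_{r-1}|^2 .
\end{equation}
To see the inequality, interchange the maximum and the minimum, and put $z=\dist(\mu,S_1)\le2$. By Lemma~\ref{L3.3} the inner maximum is at least $z/(h_0\sqrt\eps)-Cz|\sY_{r-1}|$, and we conclude as in \eqref{Theta}. For small $\delta$, the control of player 2 in the block is
\[
u^2_r=(1-L\eps-\sqrt\eps)\,N_r+L\eps\,\nu'+\sqrt\eps\,\nu''_r,\qquad1\le r<n+1 .
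\]
At time $t$ this uses $Y$ only up to time $t-(\tau\vee\eps)\delta$, and $Y$ is computed from $X$ and the controls. So the formula defines $U^2\in\Uadm_2^{\tau\delta}$ recursively, on intervals of length $(\tau\vee\eps)\delta$. In Case II it does not involve $U^1$, by \eqref{Y}.

Because of the lag, the whole path $(u^1_\rho)_{\rho\le r}$ is $\fG_{t-\delta}$-measurable. Given $\fG_{t-\delta}$, the functional $N_r$ has mean $\nu$ and kernel $K\Ind_{(\eps,1)}$ under $\QQ$. Replacing this kernel by $K$ changes its pairing with a bounded function by $O(\sqrt\eps)$. Hence, up to $O(\eps^{3/2})$ in $L^1$,
\begin{multline*}
\EQ[J_r\,|\,\fG_{t-\delta}]=G(u^1_r,\nu)\Bigl[1-L\eps-\sqrt\eps+\eps\int_0^{r-1}\beta(u^1_\rho)\cdot\D\sY_\rho\Bigr]\\
+\eps\Bigl\{\eps^{-1/2}G(u^1_r,\nu''_r)+\nabla G(u^1_r,\nu)\cdot\sigma\sY_{r-1}\Bigr\}+\eps\,\Pi_r ,
\end{multline*}
where
\[
\Pi_r=\Phi(u^1_r,\nu)+L\,G(u^1_r,\nu')+\sum_j\int_\tau^1K_j(\rho)\cdot\bigl[\sigma\tr\nabla G(u^1_r,j)+G(u^1_r,j)\,\beta(u^1_{r-\rho})\bigr]\D\rho .
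\]
Since $G(u^1_r,\nu)\ge0$, the first term has expectation at least $-O(\eps^2)$. By \eqref{track}, the second has expectation at least $-O(\eps^{3/2})$.

We bound the third term path by path. Extend $(u^1_r)_{1\le r<n+1}$ to $\RR$ with period $n$, and shift it by a uniformly distributed phase. This defines a process $m\in\cM$. For this $m$, the left-hand side of \eqref{cert2} equals $\frac1n\int_1^{n+1}\Pi_r\,\D r$, except that $u^1_{r-\rho}$ is replaced by its periodic extension. The replacement affects only $r<2$. Therefore $\frac1n\int_1^{n+1}\Pi_r\,\D r\ge\sv-C/n$, and the lemma follows.
\end{proof}

Fix $n$ so large that the terms $C/n$ in Lemmas~\ref{L4.3} and~\ref{L4.4} are at most $\eta$. We now add up the blocks.

\begin{lemma}\label{L4.5}
For every initial point $x$ there is $\delta_0>0$ such that the following holds for $\delta<\delta_0$. With the upper sign, the control of Lemma~\ref{L4.3} satisfies $\cE_x(U^1,U^2)\le\lambda$ for all $U^2\in\Uadm_2^{\tau\delta}$. With the lower sign, for every $U^1\in\Uadm_1^\delta$ the control of Lemma~\ref{L4.4} satisfies $\cE_x(U^1,U^2)\ge\lambda$.
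\end{lemma}

\begin{proof}
Put $f(t)=\Exp_x[M_t\Lyap(X_t)]$. By Lemma~\ref{L4.1}, $f$ is locally bounded and $f\le C\Lyap(x)$ on $[0,1]$. Fix $T>0$, and let $\Omega_k=\{s_k+(n+1)\delta\le T\}$. This event, $M_{s_k}$ and $D_{s_k}$ are $\fH$-measurable, so
\[
\Exp_x\bigl[\Ind_{\Omega_k}M_{s_k}\EQ[J_r|\fG_{s_k}]\bigr]=\EQ\bigl[\Ind_{\Omega_k}D_{s_k}M_{s_k}J_r\bigr]=\Exp_x\bigl[\Ind_{\Omega_k}M_{s_k}\EQ[J_r|\fH]\bigr].
\]
Combine Lemma~\ref{L4.2} with Lemma~\ref{L4.3} or~\ref{L4.4}, and use \eqref{v} and $\Lyap\ge1$. For small $\delta$ we get
\[
\pm\Exp_x\Bigl[\Ind_{\Omega_k}\int_{I_k}M_t\,(G+\eps\hat\Phi)(X_t,U_t)\,\D t\Bigr]\le4\eta\eps\,\Exp_x\Bigl[\Ind_{\Omega_k}\int_{I_k}M_t\Lyap(X_t)\,\D t\Bigr].
\]
At times $t\in[\delta,T]$ that lie in no block, we use \eqref{off} together with $X_{t-\delta}\notin F$, and shift the time variable by $\delta$. All remaining times of $[0,T]$ lie in $[0,\delta]\cup[(T-n\delta)^+,T]$, where we use $|G+\eps\hat\Phi|\le C\Lyap$. Finally, $|\Phi-\hat\Phi|\le2C_\Phi V\Ind_E$. By the choice of $R$ and $C_3$, these estimates add up to
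\begin{equation}\label{sum}
\pm\Exp_x\int_0^TM_t\,(G+\eps\Phi)(X_t,U_t)\,\D t\le\eps\,\Exp_x\int_0^TM_t\,(5\eta\Lyap+C_3\Ind_E)(X_t)\,\D t+e(T),
\end{equation}
where $e(T)=C\delta\Lyap(x)+C\int_{(T-n\delta)^+}^Tf(t)\,\D t$.

Consider the test function
\[
\Psi=V+\eps\,(Vw\pm\chi\pm\eta'\Lyap).
\]
By (F3), Lemma~\ref{L3.1}(ii) and the definition of $\lambda$, for small $\delta$,
\begin{align*}
\pm(\Lg^u+c-\lambda)\Psi&\le\pm(G+\eps\Phi)+\eps(\eta-C_3\Ind_E-7\eta\Lyap)+C\eps^2\Lyap\\
&\le\pm(G+\eps\Phi)-\eps(5\eta\Lyap+C_3\Ind_E).
\end{align*}
Apply the It\^o--Krylov formula to $\pm M_t\Psi(X_t)$ up to the exit time from a large ball. Since $\pm\Psi\ge0$ outside a compact set, the contribution of the paths that have exited can be dropped. The other terms converge by dominated convergence as the radius grows. With \eqref{sum} we obtain
\begin{equation}\label{final}
\pm\bigl(\Exp_x[M_T\Psi(X_T)]-\Psi(x)\bigr)\le e(T)\qquad\text{for all }T>0 .
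\end{equation}

Take the upper sign. For small $\delta$ we have $\Psi\ge\eps\eta'\Lyap$, so \eqref{final} gives
\[
\eps\eta'\sup_{[0,T]}f\le\Psi(x)+C\delta\Lyap(x)+Cn\delta\sup_{[0,T]}f .
\]
Since $\delta=\eps^2$, the last term can be absorbed when $\delta$ is small. Thus $f$ is bounded. As $\Exp_x[M_T]\le f(T)$, we get $\cE_x\le\lambda$.

Take the lower sign, and suppose that $\cE_x<\lambda$. Then $\Exp_x[M_t]\to0$. For small $\delta$, Lemma~\ref{L3.1}(ii) gives $(\Lg^u+c-\lambda)\Lyap\le C-\frac\gamma2\Lyap$. Hence
\[
f(T)\le e^{-\gamma T/2}\Lyap(x)+C\int_0^Te^{-\gamma(T-t)/2}\,\Exp_x[M_t]\,\D t\longrightarrow0 .
\]
Since $|\Psi|\le C\Lyap$, letting $T\to\infty$ in \eqref{final} yields $\Psi(x)\le C\delta\Lyap(x)$. This is false for small $\delta$, because $\Psi(x)\to V(x)>0$. None of the smallness requirements on $\delta$ depended on the opponent's control.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2.2}]
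In Case I, Lemma~\ref{L4.5} gives
\[
|\bar\Lambda_\delta-\Lambda-\bar\kappa\sqrt\delta|\le C_1\eta'\sqrt\delta
\]
for all small $\delta$. The constant $C_1$ does not depend on $\eta$, and $\eta$ is arbitrary. Together with Theorem~\ref{T3.1} this proves (i).

In Case II the control of player 2 does not depend on $U^1$. So Lemma~\ref{L4.5} gives, for small $\delta$,
\[
\underline\Lambda_\delta\ge\Lambda+(\underline\kappa-C_1\eta')\sqrt\delta,\qquad\Lambda^{\rm r}_\delta\le\Lambda+(\underline\kappa+C_1\eta')\sqrt\delta .
\]
It remains to show that $\underline\Lambda_\delta\le\Lambda^{\rm r}_\delta$. Suppose that $U^1$ is randomized and $\cE_x(U^1,U^2)<\lambda'$. Then $\sum_{k\ge1}e^{-\lambda'k}\,\Exp_x[e^{\int_0^kc\,\D t}]$ is finite. By Fubini's theorem the same sum is finite for some fixed value of the seed. Since $c\ge0$, the corresponding control in $\Uadm_1^\delta$ has cost at most $\lambda'$ against $U^2$. This proves the inequality and both expansions in (ii). Lastly, $\underline\kappa\le\bar\kappa$ because $\underline\Lambda_\delta\le\bar\Lambda_\delta$.
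\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2.3}]
A unique saddle point of a $2\times2$ matrix game is either pure or completely mixed. When $\nu$ is pure, $\cT(\Gamma,\nu)=0$. So only $\cO$ contributes to \eqref{kappa}.

Let $x\in\cO$ be a point of differentiability, and let $m$ have mean $p(x)$ and autocovariance $\Sigma$. In Case II we may take $\beta=(u_1+1)\sigma^{-1}g$, and \eqref{Gamma} becomes
\[
\Gamma^m_j(x,\rho)=V\Delta\,(j-q)\,\bigl[\Sigma(\rho)\,\sigma^{-1}g-\sigma\tr\nabla p\bigr].
\]
In Case I the term with $\Sigma$ is absent. Thus $Z_j=(j-q)Z$ for a single centered normal variable $Z$. Among all $\xi\in\{-1,1\}$ with mean $q$, the expectation $\Exp[(\xi-q)Z]$ is largest when $\xi=1$ on an upper tail of $Z$. The maximum is $\mathcal I(q)$ times the standard deviation of $Z$. This gives the two formulas.

The squared norm in the formula for $\underline\kappa$ equals
\[
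(1-\tau)|\sigma\tr\nabla p|^2-2\,(g\cdot\nabla p)\int_\tau^1\Sigma\,\D\rho+|\sigma^{-1}g|^2\int_\tau^1\Sigma^2\,\D\rho .
\]
If $g\cdot\nabla p=0$, then $\Sigma=0$ is optimal and the two integrands agree. Otherwise take $m_r=p+\epsilon\cos(\omega r+\phi)$, with $\phi$ uniform on $[0,2\pi]$ and $\epsilon$ small. Then $\Sigma(\rho)=\frac12\epsilon^2\cos\omega\rho$, and
\[
\int_\tau^1\Sigma\,\D\rho=\frac{\epsilon^2}{2\omega}\,(\sin\omega-\sin\tau\omega).
\]
This is positive for $\omega=\pi/2$ and negative for $\omega=3\pi/2$. For one of these two frequencies the middle term above is negative and of order $\epsilon^2$, while the last term is $O(\epsilon^4)$. So the integrand of $\underline\kappa$ is strictly smaller at $x$ than that of $\bar\kappa$. Since $\varpi$ has a positive density and $\bar\kappa<\infty$, the criterion follows. The final assertion follows from Theorem~\ref{T2.2}.
\end{proof}

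\end{document}
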